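\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}

\title{Threshold guarantees for parameter free subspace clustering: A fixed point proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Subspace clustering groups data points according to the low dimensional subspaces that contain them. An algorithm of Menon, Gokularam and Kalyani does this without knowing the number of clusters, by comparing an empirical Bhattacharyya distance, computed from $t$ angles of each of two kinds, with the threshold $1/\sqrt{t-1}$. Their main result is a pair of theorems which place the distance below the threshold for clusters from one subspace and above it for clusters from different subspaces. In this work, both theorems are derived from one product formula, in a few lines each, with the original probabilities and sample size condition. The constant in the second theorem is read as a fixed point, which reduces its proof to one chain of inequalities and yields a stronger lower bound that does not shrink with $t$.
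\end{abstract}

\section{Introduction}
\textit{Subspace clustering} is the task of sorting points that lie in a union of linear subspaces into one group per subspace \cite{vidal}. Spectral methods partition a similarity graph, built for instance from sparse representations \cite{ssc} or from inner products \cite{tsc}. Agglomerative methods such as \cite{alc} join small groups until a stopping rule applies. These methods generally need the number of subspaces or a tuning parameter.

Menon, Gokularam and Kalyani \cite{mgk} gave an agglomerative method that needs neither. Angles between random points in high dimensions are nearly Gaussian \cite{cai}. The method therefore fits one Gaussian to the angles inside a cluster and another to the angles between that cluster and a second one. It compares the two fits through the Bhattacharyya distance \cite{bhat}, whose sample version was studied in \cite{jain}. The closest two clusters are merged repeatedly, until their distance exceeds a threshold fixed by the sample size.

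\subsection{Motivation}
The threshold is justified by Theorems 1 and 2 of \cite{mgk}, and we know of no proofs other than those given there. Most of the work is in Theorem 2. Its proof bounds the distance from below by a function of the sample size, and then solves for the sample sizes at which this function passes the threshold. This comparison can be avoided, because a constant lies between the two.

\subsection{Contributions}
We prove both theorems with their exact constants, using no result of \cite{mgk}. The probabilities in the statements are those of particular events, which we take from \cite{mgk}. For Theorem 1, our argument is a condensed form of the original union bound. The new step is the fixed point argument for Theorem 2. It is shorter and proves more: for angle distributions with equal means and unequal variances, the error probability becomes exponentially small, whereas the original bound tends to about $0.0093$.

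Corollary 1 of \cite{mgk}, which applies the theorems to a whole clustering, does not hold with the probability stated there. We give a counterexample and a corrected version.

\subsection{Organization of the paper}
Section \ref{sdef} fixes the notation. Section \ref{stheory} proves the theorems, relying only on Lemma \ref{llaw} and its short proof in Appendix \ref{alaw}. Section \ref{sutil} draws consequences. Appendices \ref{aind} and \ref{acounter} treat side issues and are not used in the proofs of the theorems.

\section{Overview and Essential Definitions}\label{sdef}
The data are unit vectors $\mathbf{x}_p$, with angles $\theta_{pq}=\cos^{-1}(\mathbf{x}_p^T\mathbf{x}_q)$. Fix disjoint clusters $I_i=\{i_1,i_2,\ldots\}$ and $I_j=\{j_1,j_2,\ldots\}$, each drawn from a single subspace. Take $t\ge2$ angles $y_1,\ldots,y_t$ inside $I_i$ and $t$ angles $y'_1,\ldots,y'_t$ between $I_i$ and $I_j$. The choice in \cite{mgk} is $t=t_{ij}=\min(\lfloor|I_i|/2\rfloor,|I_j|)$ and
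\begin{equation}\label{echoice}
y_k=\theta_{i_{2k-1}i_{2k}},\qquad y'_k=\theta_{i_kj_k}.
\end{equation}

\begin{definition}[\cite{mgk}]
Let $\mu,\mu'$ be the sample means of the two lists, and $\sigma^2,\sigma'^2$ their sample variances with divisor $t-1$. Put
\[
U=\frac{(\mu-\mu')^2}{\sigma^2+\sigma'^2},\qquad
V=\frac{\sigma^2}{\sigma'^2}+\frac{\sigma'^2}{\sigma^2}.
\]
The empirical Bhattacharyya distance of the pair is $d=d_{ij}=\frac14\left[U+\log\left(\frac V4+\frac12\right)\right]$.
\end{definition}

We will use this definition only in its product form,
\begin{equation}\label{eprod}
4e^{4d}=e^U(2+V).
\end{equation}

\noindent\textbf{Other Notations:} We write $m=t-1$, and $\zeta=1/\sqrt m$ is the threshold. Logarithms are natural, $F_{\mathcal D}$ is the cdf of a law $\mathcal D$, and w.p.\ abbreviates `with probability'. The law $\chi^2_k$ is that of a sum of $k$ independent squared standard normals, $\chi^2(1,\lambda)$ is that of the square of an $\mathcal N(\sqrt\lambda,1)$ variable, and $\beta'(\frac k2,\frac l2)$ is that of the ratio of independent $\chi^2_k$ and $\chi^2_l$ variables.

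\section{Theoretical Analysis}\label{stheory}
\subsection{The assumption and its origin}\label{sassume}
Both theorems of \cite{mgk} are stated for independent angle samples in an idealized Gaussian model. Written out, their hypothesis is the following.

\begin{assumption}\label{amain}
The $2t$ sampled angles are independent, with $y_k\sim\mathcal N(\nu,\rho^2)$, $y'_k\sim\mathcal N(\nu',\rho'^2)$ and $\rho,\rho'>0$. When $I_i$ and $I_j$ come from the same subspace, $(\nu',\rho')=(\nu,\rho)$.
\end{assumption}

For clusters from different subspaces $\mathcal U_a$ and $\mathcal U_b$, these parameters are called $\nu_a,\rho_a,\nu_{ab},\rho_{ab}$ in \cite{mgk}. Appendix \ref{aind} explains when the choice (\ref{echoice}) supplies independent samples. The separation of the two laws is measured by
\[
M=\frac{|\nu-\nu'|}{\sqrt{\rho^2+\rho'^2}},\qquad
R=r+\frac1r,\quad\text{where } r=\frac{\rho^2}{\rho'^2}.
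\]

\subsection{Behaviour of the distance}\label{smain}
Standardize the estimates as
\[
G=\frac{\mu-\mu'}{\sqrt{\rho^2+\rho'^2}},\qquad
A=\frac{\sigma^2}{\rho^2},\qquad B=\frac{\sigma'^2}{\rho'^2},
\]
so that
\begin{equation}\label{euv}
U=\frac{(1+r)\,G^2}{rA+B},\qquad V=r\,\frac AB+\frac1r\,\frac BA.
\end{equation}

\begin{lemma}\label{llaw}
Under Assumption \ref{amain}, $G$, $A$ and $B$ are independent, with $tG^2\sim\chi^2(1,tM^2)$ and $mA,\,mB\sim\chi^2_m$.
\end{lemma}
\begin{proof}
See Appendix \ref{alaw}.
\end{proof}

In particular, $A,B>0$ almost surely. We begin with clusters that should be merged.

\begin{theorem}[{\cite[Theorem 1]{mgk}}]\label{t1}
Under Assumption \ref{amain}, let $I_i$ and $I_j$ come from the same subspace. Put $c=4e^{2\zeta}-2$ and $z_\pm=\frac12\big(c\pm\sqrt{c^2-4}\big)$. Then $d\le\zeta$ w.p.\ at least $1-\epsilon_t$, where
\begin{align*}
\epsilon_t=2&-F_{\beta'(\frac12,m)}\big(t/m^{3/2}\big)\\
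&-F_{\beta'(\frac m2,\frac m2)}(z_+)+F_{\beta'(\frac m2,\frac m2)}(z_-).
\end{align*}
\end{theorem}
\begin{proof}
Here $r=1$ and $M=0$, so Lemma \ref{llaw} gives
\[
\frac{tU}{2m}=\frac{tG^2}{mA+mB}\sim\beta'(\tfrac12,m),\qquad
\frac AB\sim\beta'(\tfrac m2,\tfrac m2).
\]
The function $x+1/x$ increases with $|\log x|$ and equals $c$ at the reciprocal points $z_\pm$. Hence $\epsilon_t=\P(U>2\zeta)+\P(V>c)$. Outside these two events, (\ref{eprod}) gives
\[
4e^{4d}\le e^{2\zeta}(2+c)=4e^{4\zeta}.\qedhere
\]
\end{proof}

For clusters that should stay apart, \cite{mgk} uses the constant
\[
\psi=\tfrac{\sqrt{(R-2)^2(1+M)^2+32R(1+M)}\,-\,(R-2)(1+M)}{8}.
\]
This is the positive root of $4\psi^2=(1+M)\big(2R-(R-2)\psi\big)$. In other words, it solves the fixed point equation
\begin{equation}\label{efix}
4\psi=(1+M)\Big(2+R\,\frac{2-\psi}{\psi}\Big).
\end{equation}
Note that $\psi\ge1$, as otherwise the right side would exceed $2+R\ge4$.

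\begin{theorem}\label{t2}
Under Assumption \ref{amain}, for every $t\ge2$ and every $s\in[1,\psi]$, we have $d>\frac14\log\psi$ w.p.\ at least
\begin{align*}
\Pi(s)={}&\Big[F_{\chi^2_m}(ms)-F_{\chi^2_m}\big(m(2-s)\big)\Big]^2\\
&\times\Big[1-F_{\chi^2(1,tM^2)}\big(ts\log(1+M)\big)\Big].
\end{align*}
In particular, if
\begin{equation}\label{etmin}
t\ge1+\frac{16}{(\log\psi)^2},
\end{equation}
then $d>\zeta$ w.p.\ at least $\Pi(e^{4\zeta})$.
\end{theorem}
\begin{proof}
By Lemma \ref{llaw}, $\Pi(s)$ is the probability that
\[
A,B\in[2-s,s]\quad\text{and}\quad G^2>s\log(1+M).
\]
On this event $U\ge G^2/s>\log(1+M)$ by (\ref{euv}). Also $A$ and $B$ are positive and lie in $[2-\psi,\psi]$, so $A/B$ and $B/A$ are at least $(2-\psi)/\psi$. By (\ref{eprod}), (\ref{euv}) and (\ref{efix}),
\[
4e^{4d}>(1+M)\Big(2+R\,\frac{2-\psi}{\psi}\Big)=4\psi.
\]
Finally, (\ref{etmin}) says that $e^{4\zeta}\le\psi$, so we may take $s=e^{4\zeta}$ and obtain $d>\frac14\log\psi\ge\zeta$.
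\end{proof}

In the notation of \cite{mgk}, $e^{4\zeta}=\alpha_{t_{ij}}$, $\psi=\psi_{ab}$ and $\Pi(e^{4\zeta})=1-\delta^{ab}_{t_{ij}}$. The last assertion is thus Theorem 2 of \cite{mgk} with a strict inequality, and the proof of the main result is complete.

\section{Utility of the argument}\label{sutil}
The original proof of Theorem 2 ties the tolerance on the variances to the threshold. The quantity $e^{4\zeta}$ then appears on both sides of the desired inequality, which has to be rearranged into a quadratic inequality and settled by locating both roots. Widening $[2-s,s]$ to $[2-\psi,\psi]$ before estimating removes that stage, since (\ref{efix}) evaluates the resulting bound. It also leaves $s$ free to be chosen.

\begin{remark}\label{rexp}
Let $M=0$ and $R>2$, as in the Gaussian approximation to the random subspace model of \cite{mgk}. Then $1<\psi<2$ by (\ref{efix}). By the central limit theorem, the original error bound satisfies
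\[
1-\Pi(e^{4\zeta})\to1-\big(2F_{\mathcal N(0,1)}(2\sqrt2)-1\big)^2\approx0.0093
\]
as $t\to\infty$. Take $s=\psi$ instead. The chi-squared bound $\P(|A-1|\ge x)\le2e^{-mx^2/8}$, valid for $0<x<1$ \cite[Ch.~2]{wain}, gives
\[
\P\big(d\le\tfrac14\log\psi\big)\le4e^{-(t-1)(\psi-1)^2/8}.
\]
\end{remark}

Now fix, independently of the sampled angles, a clustering $I_1,\ldots,I_K$ in which each cluster comes from a single subspace and each ordered pair satisfies Assumption \ref{amain}. A pair minimizing $d_{ij}$ is called \textit{mergeable}. Its distance is the score $\gamma_K$, and its threshold is $\zeta_K$. Let $S^{\mathcal I}$ and $S^{\mathcal O}\ne\emptyset$ be the sets of ordered pairs of distinct clusters from equal and from different subspaces, respectively. Subscripts $ij$ refer to the pair $(i,j)$. Suppose that $\psi_*=\min_{S^{\mathcal O}}\psi_{ij}>1$, and put $t_*=1+16/(\log\psi_*)^2$.

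\begin{corollary}[To Theorems \ref{t1} and \ref{t2}]\label{c1}
For any fixed $s_{ij}\in[1,\psi_{ij}]$, the following hold w.p.\ at least
\[
1-\sum_{(i,j)\in S^{\mathcal I}}\epsilon_{t_{ij}}
-\sum_{(i,j)\in S^{\mathcal O}}\big(1-\Pi_{ij}(s_{ij})\big).
\]
\begin{itemize}
\item[a)] If $t_{kl}\ge t_*$ for some $(k,l)\in S^{\mathcal I}$, then the mergeable pair lies in $S^{\mathcal I}$ and $\gamma_K\le\zeta_K$.
\item[b)] If $S^{\mathcal I}$ is empty and every $t_{ij}\ge t_*$, then $\gamma_K>\zeta_K$.
\end{itemize}
\end{corollary}
\begin{proof}
By a union bound, with the stated probability each distance in $S^{\mathcal I}$ is at most its own threshold and each distance in $S^{\mathcal O}$ exceeds $\frac14\log\psi_*$. A pair with at least $t_*$ samples has threshold at most $\frac14\log\psi_*$. In a), $d_{kl}$ is therefore smaller than every distance in $S^{\mathcal O}$, so the minimum is attained in $S^{\mathcal I}$. In b), every distance exceeds its own threshold.
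\end{proof}

Corollary 1 of \cite{mgk} asserts the conclusion of a) with a single error term in place of each sum. Appendix \ref{acounter} shows that this fails for large $K$. Our corollary concerns one fixed clustering, and we make no claim about the data dependent sequence of clusterings in a full run of the algorithm.

\section{Conclusions}
We have given short proofs of the two threshold theorems of \cite{mgk} with their exact constants. Each comes down to one substitution in the product $e^U(2+V)$. For clusters from different subspaces, substituting at the fixed point $\psi$ shows that the distance exceeds the constant $\frac14\log\psi$. The sample size condition then says just that the threshold is at most this constant.

\appendices
\section{Proof of the lemma in Section \ref{smain}}\label{alaw}
The fact is classical \cite[Theorem 5.3.1]{cb}, and the argument is the usual Helmert rotation.

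\begin{proof}[Proof of Lemma \ref{llaw}]
Express the standard normal vector $\big((y_k-\nu)/\rho\big)_{k\le t}$ in an orthonormal basis whose first member is $(1,\ldots,1)/\sqrt t$. The new coordinates are again independent standard normals. The first is $\sqrt t(\mu-\nu)/\rho$, and by Pythagoras the squares of the other $m$ sum to $mA$. The same holds, independently, for the second list. So $\mu,\mu',A,B$ are independent, $mA,mB\sim\chi^2_m$, and $\sqrt t\,G$ is normal with mean $\pm\sqrt t\,M$ and variance $1$.
\end{proof}

\section{The independence in Section \ref{sassume}}\label{aind}
The data model of \cite{mgk} makes any two angles with a common point independent, and Lemma 3 there infers that the angles (\ref{echoice}) are mutually independent. Pairwise independence does not imply mutual independence in general. It does so here if the points are independent and are identically distributed within each subspace. The argument is the variance computation familiar from $U$-statistics \cite{hoeffding}.

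Let $\theta_{pq}$ be an angle in (\ref{echoice}). Since $t\ge2$, the cluster of $q$ contains an index $q'\ne p,q$. For a Borel set $E$, put $g=\P(\theta_{pq}\in E\mid\mathbf x_p)$. Then
\[
\mathbb E[g^2]=\P(\theta_{pq}\in E,\ \theta_{pq'}\in E)=(\mathbb E g)^2,
\]
so $g$ is almost surely constant. Thus $\theta_{pq}$ is independent of $\mathbf x_p$, and hence of the family of all points other than $\mathbf x_q$. In the list $y_1,\ldots,y_t,y'_1,\ldots,y'_t$, the second point of each angle occurs in no earlier angle. Each angle is therefore independent of the family of its predecessors, as required.

\section{The counterexample in Section \ref{sutil}}\label{acounter}
Take $K$ clusters of $2t$ points each, so that every $t_{ij}=t$. Let $I_1$ and $I_2$ share a subspace, and give every other cluster its own. Let all pairs in $S^{\mathcal O}$ have $M=0$ and the same $r\ne1$. Let angles formed within disjoint groups of points be independent, as they are when the points are independent.

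In the setting of Theorem \ref{t1}, $U$ and $V-2=(A-B)^2/(AB)$ are of order $1/t$ in probability, while $2\zeta$ and $c-2$ are of order $1/\sqrt t$. Hence $\epsilon_t\to0$. By Remark \ref{rexp}, we can fix $t$ satisfying (\ref{etmin}) with $\epsilon_t+1-\Pi(e^{4\zeta})<\frac12$. The hypotheses of \cite[Corollary 1]{mgk} now hold. That corollary would make $I_1,I_2$ the mergeable pair w.p.\ more than $\frac12$, for every $K$.

However, $d_{34},d_{56},\ldots$ are independent and identically distributed. Each is a continuous function of a triple $(G,A,B)$ with positive density on $\mathbb R\times(0,\infty)^2$, and it vanishes when $G=0$ and $B=rA$. So each falls below any given positive number with positive probability, and their minimum tends to $0$ almost surely as $K\to\infty$. Since $\min(d_{12},d_{21})>0$ almost surely, the probability that $I_1,I_2$ form the mergeable pair tends to $0$.

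\end{document}
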